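# Learning Linear Quadratic Regulators from Costs Alone, with No Stabilizing Controller and No Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that sees only the costs it incurs can control an unknown Linear Quadratic Regulator (LQR) with $\sqrt T$ regret, provided it is given a stabilizing controller. We remove this requirement. On a single trajectory of any stabilizable system, observing one scalar cost per round and never the state, our algorithm has regret $e^{\widetilde O(d)}+\mathrm{poly}\cdot\widetilde O(\sqrt T)$, where $d$ is the smaller of the state and input dimensions. For a fixed stabilizability rate, the exponent is optimal up to logarithmic factors, even among learners that see the full state. We also prove that this equivalence is fragile. Under inverse-polynomial relative errors, the optimal cost of stabilization remains $e^{\widetilde\Theta(d)}$ with state observations, but becomes $e^{\widetilde\Theta(d^2)}$ with costs alone.

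## 1 Introduction

How much is lost by tuning a controller from its costs, instead of fitting a model to observed states? The standard test case is the LQR, with dynamics

$$x_{t+1}=Ax_t+Bu_t+w_t$$

and quadratic costs. Model-based methods attain the optimal $\sqrt T$ regret [1, 20]. Cassel and Koren [5] attained the same rate with a policy gradient method whose updates use only the costs, suggesting that little is lost.

Their method starts from a stabilizing controller, and finding one is the expensive part of the problem. Even with state observations it costs $e^{\Omega(d)}$, because the state grows during the first $d$ or so rounds [7]. With costs alone the situation looks much worse. The controller has about $d^2$ parameters, each round reveals one number, and the state keeps growing. Reading the parameters one at a time costs $e^{\widetilde O(d^2)}$.

Our main result (Theorem 1) shows that $e^{\widetilde O(d)}$ suffices. It requires no controllability or spectral assumption and no knowledge of the cost matrices, and its stabilization guarantee holds under adversarial bounded noise. Our second result (Theorem 2) shows that the $d^2$ barrier is real once the dynamics and cost readings have small relative errors. For a class of fully actuated $d$-dimensional systems, the optimal worst-case peak costs are:

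| Feedback | Exact model | Relative error $d^{-8}$ |
|---|---|---|
| States | $e^{\widetilde\Theta(d)}$ | $e^{\widetilde\Theta(d)}$ |
| Costs only | $e^{\widetilde\Theta(d)}$ (Theorem 1) | $e^{\widetilde\Theta(d^2)}$ (Theorem 2) |

The first row is essentially known [6, 7].

The idea behind Theorem 1 is to stop the growth of the state long before a stabilizing gain has been learned. Near a large reference trajectory, the quadratic cost acts as a linear sensor. We prove that after a random feedback gain is applied, this one sensor and one input direction suffice to control all unstable modes, with conditioning $e^{\widetilde O(d)}$. Only $\widetilde O(d)$ coefficients of the resulting scalar system have to be learned. The learner then holds the state near the reference by feeding back the cost itself. This supplies a reset mechanism, after which the costs of further experiments add instead of multiplying.

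The feedback is that of [5], but our warm-up differs from their method in two ways: it adds offsets to the linear policies, and it estimates impulse responses instead of following a gradient. It also relies on very accurate cost readings. By Theorem 2, some such reliance on exactness is unavoidable.

**Related work.** Fazel et al. [9] asked for a model-free way to find a stabilizing controller. Perdomo et al. [18] gave one using a simulator that can be reset; see [22, 25] for later developments. On a single trajectory, Chen and Hazan [7] and Lale et al. [14] obtain $\sqrt T$ regret after an exponential start-up cost, and [13, 26] reduce that cost under spectral assumptions. All four observe the state. Switching among candidate controllers [15] needs no model, but its guarantee is exponential in the number of destabilizing candidates. Tu and Recht [23] separate particular model-free and model-based algorithms by polynomial factors. Theorem 2 gives a superpolynomial separation for all cost-only learners. We know of no earlier cost-only, single-trajectory guarantee with a near-linear exponent.

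Several ingredients have precedents:

- Drowning out the past with larger inputs is taken from [7].
- Qualitative reductions to a single input by feedback are due to Heymann [12] and Davison and Wang [8]. Our quantitative version is in the spirit of pseudospectral shattering [3], and adapts resolvent arguments from localization theory [2, 16].
- Linearizing a quadratic detector with a large reference signal is the principle of homodyne detection.
- Our reset controller uses Bézout identities [24] and the Youla parameterization, in forms close to [10, 21].
- The counting step in Theorem 2 resembles data-rate arguments [17].

## 2 Preliminaries

### 2.1 Setup: LQR with Cost-Only Feedback

The state $x_t\in\mathbb R^{d_x}$ and input $u_t\in\mathbb R^{d_u}$ satisfy

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad \|w_t\|\le W,$$

where $W\ge1$. The cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, with $\alpha_0I\preceq Q,R\preceq I$. The matrices $A,B,Q,R$ are unknown.

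In round $t$, a *cost-only learner* chooses a gain $K_t$ and an offset $v_t$, using $c_0,\dots,c_{t-1}$ and its own randomness. The input $u_t=K_tx_t+v_t$ is applied. The learner sees $c_t$, but neither $x_t$ nor $u_t$.

We assume that some **unknown** gain $K_\circ$ satisfies

$$\|A\|,\|B\|,\|K_\circ\|\le\kappa,\qquad \|(A+BK_\circ)^t\|\le\kappa(1-\gamma)^t\quad(t\ge0),\tag{1}$$

where $\kappa\ge1$ and $0<\gamma\le1/2$. Every stabilizable system satisfies (1) for some $\kappa,\gamma$.

Regret statements assume, as in [5], that the $w_t$ are i.i.d. with mean zero and covariance $\succ\sigma^2I$. Let $J(K)$ be the long-run average cost of $u=Kx$, and let $J_\star=\min_KJ(K)$. The regret is

$$R_T=\sum_{t<T}(c_t-J_\star).$$

The learner knows $\kappa,\gamma,\alpha_0,W,\sigma$. Given a confidence parameter $\delta$, set

$$d=\min\{d_x,d_u\},\qquad \Gamma=\max\{100,d_x,d_u,\kappa,\gamma^{-1},\alpha_0^{-1},W,\delta^{-1}\},$$

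$$\tau=\gamma^{-1}\log\Gamma,\qquad L=d\log\Gamma+\tau^2 .$$

Constants in $O(\cdot)$ are universal. In exponents, $\widetilde O(\cdot)$ hides powers of $\log\Gamma$ and $1/\gamma$.

### 2.2 Power Series and Analytic Functions

We identify a sequence $(f_t)$ with the series $f(\zeta)=\sum_tf_t\zeta^t$. Put $r=1+\gamma/8$ and

$$\|f\|_{[n]}=\sum_{t=0}^nr^t\|f_t\|,\qquad \mathbb D_j=\{\zeta\in\mathbb C:|\zeta|\le1+j\gamma/8\}.$$

Then $\|fg\|_{[n]}\le\|f\|_{[n]}\|g\|_{[n]}$. If $f_0=0$, the last factor can be replaced by $\|g\|_{[n-1]}$. If $f$ is analytic and bounded by $M$ inside $\mathbb D_2$, Cauchy's estimates give $\|f\|_{[n]}\le9M/\gamma$ for all $n$.

We use the corona theorem with its known polynomial bound.

**Lemma 1** (Carleson [4]; for the bound see [19] or [11, Chapter VIII]). *There is a universal constant $C$ with the following property. If $f_1,f_2$ are analytic on an open disc and $\eta\le|f_1|+|f_2|\le1$ there, then there are analytic $g_1,g_2$ with $f_1g_1+f_2g_2=1$ and $|g_1|,|g_2|\le C\eta^{-C}$.*

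If the $f_i$ have real coefficients, averaging $g_i(\zeta)$ with $\overline{g_i(\bar\zeta)}$ gives real coefficients for the $g_i$ as well. We also need a standard Cartan-type estimate, proved in Appendix A.

**Lemma 2.** *Let $f$ be analytic near $\mathbb D_4$, with $|f|\le1$ on $\mathbb D_4$ and $|f(\zeta_0)|\ge e^{-M}$ for some $\zeta_0\in\mathbb D_3$. Then $f$ has $O(M/\gamma^2)$ zeros in $\mathbb D_3$. If $0<\eta\le\gamma/8$ and $\zeta\in\mathbb D_2$ is at distance at least $\eta$ from these zeros, then*

$$\log(1/|f(\zeta)|)=O\big(M\gamma^{-2}\log(1/\eta)\big).$$

### 2.3 Background on LQR

The usual Lyapunov argument gives

$$I\preceq P\preceq\rho I,\quad M^\top PM\preceq P-I\quad\Longrightarrow\quad\|M^t\|\le\sqrt\rho\,(1-1/\rho)^{t/2}.\tag{2}$$

Let $P$ and $K_\sharp$ be the Riccati solution and optimal gain for $(A,B)$ with *identity* cost matrices, and let $F_\sharp=A+BK_\sharp$. Comparison with $K_\circ$ gives $I\preceq P\preceq\bar PI$, where $\bar P=2\kappa^4/\gamma$. Hence $\|K_\sharp\|\le\sqrt{\bar P}$, and (2) gives $\sum_t\|F_\sharp^t\|\le2\bar P^{3/2}$. For all $x,u$, completing the square yields

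$$\|x\|^2+\|u\|^2=x^\top Px-(Ax+Bu)^\top P(Ax+Bu)+\|(I+B^\top PB)^{1/2}(u-K_\sharp x)\|^2.\tag{3}$$

Once a stabilizing gain is available, we use the following result.

**Lemma 3** ([5, Theorem 1]). *Given $K_0$ and $\nu\ge4J(K_0)$, the online policy gradient algorithm of [5] uses only costs, and with probability at least $1-\delta$ it has*

$$R_T\le\mathrm{poly}(d_x,d_u,\nu,\kappa,W,\sigma^{-1},\alpha_0^{-1})\sqrt T\log(T/\delta).$$

The zero initial state enters that proof only through the deterministic state bound [5, Lemma 4]. The result therefore also holds, with $2W$ in place of $W$, from any state reachable from zero under $K_0$ with disturbances of norm at most $2W$.

## 3 Algorithm and Overview of Analysis

The algorithm begins with four independent draws:

- $K\in\mathbb R^{d_u\times d_x}$ and $g\in\mathbb R^{d_u}$, with i.i.d. standard Gaussian entries;
- $\zeta_1$, uniform on $[\Gamma^{-8}/2,\Gamma^{-8}]$, and $\zeta_2$, uniform on $[1-\Gamma^{-15},1]$.

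Write $F=A+BK$, $b=Bg$, $\Phi(\zeta)=(I-\zeta F)^{-1}$ and $\lambda_k=1/\zeta_k$. To *play the scalar input* $s$ means to use gain $K$ and offset $gs$. The state then moves to $Fx+bs+w$, and the cost is

$$c(x,s)=x^\top Qx+(Kx+gs)^\top R(Kx+gs).$$

Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form of $c$.

With $\xi_k=\zeta_k\Phi(\zeta_k)b$, the sequence $(x_t,s_t)=\lambda_k^t(\xi_k,1)$ solves the noiseless dynamics. We call it a *carrier*. The fast carrier ($k=1$) is easy to reach, since it outgrows every mode of $F$. The slow carrier ($k=2$) is almost constant, and the learner must steer to it.

Linearizing the cost at a carrier gives a scalar output and its transfer function:

$$p_k^\top x+q_ks:=\langle(\xi_k,1),(x,s)\rangle,\qquad \phi^{(k)}(\zeta):=q_k+\zeta p_k^\top\Phi(\zeta)b.$$

Also let $\bar c=c(\xi_2,1)$. The learner knows none of $\xi_k,p_k,q_k,\bar c$.

For sufficiently large universal constants $C_1,C_2,C_3,C_4$, chosen in this order, set

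$$h=\lceil C_1\tau\rceil,\quad E=e^{C_2L},\quad \epsilon_0=E^{-70},\quad m=\lceil\log_r(8E^6)\rceil,\quad n=\lceil C_3L\tau/\gamma\rceil .$$

Since $h\log\Gamma=O(L)$, the choice of $C_2$ makes $E$ exceed each factor $\Gamma^{O(h)}$ that appears below. The algorithm uses four routines, each of which counts rounds from zero.

**Fresh run of $s$.** The learner maintains a bound $\bar x\ge\|x_t\|$ through the recursion $\bar x\leftarrow\kappa(1+\|K_t\|)\bar x+\kappa\|v_t\|+W$. It sets the scale $\Omega=\Gamma^{C_4n}(\bar x+W)$, plays the scalar inputs $\Omega s_t$, and divides the observed costs by $\Omega^2$.

**Read$(s,\lambda,j_{\max})$.** Make two fresh runs, with inputs $s_t\pm\mathbf 1\{t=n\}$ for $t\le n+j_{\max}$. From their normalized costs $c_t^\pm$, return

$$\hat\phi_j=\frac{c^+_{n+j}-c^-_{n+j}}{4\lambda^{n+j}}\quad(0\le j\le j_{\max}),\qquad \hat c=\frac{c^+_{n-1}}{\lambda^{2(n-1)}}.$$

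The other two routines operate near the slow carrier. They use an *amplitude* that is multiplied by $\lambda_2$ in every round, and $\Omega$ denotes its value at local time zero. The *deviation* is $\|x/\text{amplitude}-\xi_2\|$.

**Reset.** Run $\lceil\log(1/\epsilon_0)\rceil$ blocks of $m$ rounds, restarting the clock and clearing the memory in each block. Within a block, play the scalar inputs $\Omega(\lambda_2^t+s_t)$, where

$$s=-U\cdot(\hat y-\hat\phi^{(2)}s),\qquad \hat y_t=\frac{c_t/\Omega^2-\lambda_2^{2t}\hat c}{2\lambda_2^t}.\tag{4}$$

Here $U$ is a polynomial with $U(0)=0$, so $s_t$ depends only on earlier costs.

**Probe$(i,j,l,\theta)$.** Play the scalar inputs $\Omega\lambda_2^t$ for $t=0,\dots,j+1$, with two changes. In round $0$, add $\Omega\theta_1e_l$ to the offset. In round $j+1$, add $\theta_2e_1e_i^\top$ to the gain and $\Omega\theta_3e_1$ to the offset. Return $c_{j+1}/\Omega^2$.

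---

**Algorithm 1** Cost-Only LQR Without a Stabilizing Controller

1. **draw** $K,g,\zeta_1,\zeta_2$.
2. **obtain** $\hat\phi^{(1)}$ from Read$((\lambda_1^t)_t,\lambda_1,2n)$.
3. **find** a polynomial $a$ of degree at most $2n$ with
$$a(\zeta_2)=1,\qquad\|a\|_{[2n]}\le2E^2,\qquad\|\hat\phi^{(1)}a\|_{[2n]}\le3E^2,\tag{5}$$
and **set** $\bar s=a/(1-\lambda_2\zeta)$.
4. **obtain** $\hat\phi^{(2)},\hat c$ from Read$(\bar s,\lambda_2,m)$.
5. **find** a polynomial $U$ of degree at most $m$ such that, with $\hat S=1-\hat\phi^{(2)}U$,
$$U(0)=0,\qquad\|U\|_{[m]},\ \|\hat S\|_{[m]},\ \|\hat\phi^{(2)}\hat S\|_{[m]}\le2E^2.\tag{6}$$
6. **make** a fresh run of $\bar s_0,\dots,\bar s_{n-1}$, and **set** the amplitude to $\lambda_2^n$ times its scale.
7. **for** all $i\le d_x$, $0\le j\le h$, $l\le d_u$ and $\theta\in\{0,\pm E^{-16}\}^3$: **run** Probe$(i,j,l,\theta)$, then Reset.
8. **compute** $K_0$ from the probe values, as in Section 5.3.
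9. **play** $K_0$ for $\lceil2S_0^2\log(S_0E\Omega)\rceil$ rounds, where $S_0=18\kappa\bar P^{7/2}$ and $\Omega$ is the final amplitude.
10. **run** the algorithm of Lemma 3 with $\nu=4(1+\bar P)S_0^2W^2$.

---

We call lines 1–9 the *warm-up*. Apart from arithmetic, it solves two linear programs (lines 3 and 5) and two further convex programs (line 8), all of polynomial size.

**Theorem 1.** *Assume (1). With probability at least $1-\delta$ over line 1, the following holds for every disturbance sequence with $\|w_t\|\le W$. The warm-up lasts $\mathrm{poly}(d_x,d_u,\kappa,\gamma^{-1},\log\Gamma)$ rounds, returns a gain with $\sum_t\|(A+BK_0)^t\|\le S_0$, and has total cost at most*

$$C_{\rm start}=\exp\left(O\left(\frac{d\log^3\Gamma}{\gamma^2}+\frac{\log^4\Gamma}{\gamma^4}\right)\right).$$

*Under stochastic noise, with probability at least $1-2\delta$,*

$$R_T\le C_{\rm start}+\mathrm{poly}(d_x,d_u,\kappa,\gamma^{-1},\alpha_0^{-1},W,\sigma^{-1})\sqrt T\log(T/\delta).$$

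The proof has four steps. The first, which is the only probabilistic one, shows that the scalar systems $\phi^{(k)}$ give access to every unstable mode.

**Lemma 4** (scalar channel). *With probability at least $1-\delta$, we have $\|K\|,\|g\|\le\Gamma^2$, the quantities $\|\Phi(\zeta_k)\|,\|\xi_k\|,\|p_k\|,|q_k|$ are at most $\Gamma^{O(1)}$, and there is a real power series $\chi$ with $|\chi(\zeta_2)|\ge1/E$ such that the following holds. For $k=1,2$, with the index $k$ suppressed, and for every $t$:*

1. *There are real series $X,Y$ with $Y(0)=0$ and $(X+Y\phi)\chi=1$, such that $\chi$, $\chi\phi$, $\chi p^\top\Phi$, $X$ and $Y$ all have $\|\cdot\|_{[t]}\le E$.*
2. *For all series $s,\omega$, if $z=\Phi(\zeta bs+\omega)$ and $y=p^\top z+qs$, then*
$$\|z\|_{[t]}\le E\big(\|s\|_{[t]}+\|y\|_{[t]}+\|\omega\|_{[t]}\big).$$

The next three lemmas are deterministic on the event of Lemma 4. The first shows that five fresh runs suffice to reach the slow carrier.

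**Lemma 5** (calibration). *Program (5) is feasible, and*

$$\|\hat\phi^{(2)}-\phi^{(2)}\|_{[m]}\le\epsilon_0,\qquad|\hat c-\bar c|\le\epsilon_0.$$

*After line 6, the deviation is at most $\epsilon_0$ and the amplitude lies in $[W/\epsilon_0,\Gamma^{O(n)}]$. All costs up to this point are at most $\Gamma^{O(n)}$.*

From then on, the effect of an experiment can be erased without increasing the scale.

**Lemma 6** (reset). *Program (6) is feasible. If Reset starts with deviation at most $E^{-14}$, it ends with deviation at most $E^{-55}$. Throughout, states and inputs have norm at most $E$ times the amplitude.*

Finally, the probes determine a stabilizing gain, even when they do not determine $A$.

**Lemma 7** (recovery). *A probe that starts with deviation at most $E^{-55}$ ends with deviation at most $E^{-14}$, and its states and inputs have norm at most $E$ times the amplitude. If every probe starts in this way, then $\|K_0\|\le\sqrt{\bar P}$ and $\sum_t\|(A+BK_0)^t\|\le S_0$.*

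**Proof of Theorem 1.** Work on the event of Lemma 4. By Lemma 5, the first probe starts with deviation at most $E^{-55}$. Alternating Lemmas 7 and 6 shows that every probe does. This gives the guarantee on $K_0$.

Line 7 lasts $O(d_xd_uh(h+mL))=O(\Gamma^{15})$ rounds. Since $\lambda_2\le1+2\Gamma^{-15}$, the amplitude grows by at most a constant factor during this time. All costs through line 7 are therefore at most $\Gamma^{O(n)}$.

Let $F_0=A+BK_0$. Applying (2) to $\sum_t(F_0^t)^\top F_0^t$ gives $\|F_0^t\|\le S_0e^{-t/(2S_0^2)}$. The costs in line 9 are thus also at most $\Gamma^{O(n)}$. The warm-up has polynomial length, so its total cost is $\Gamma^{O(n)}=e^{O(L\tau^2)}$, which is the stated bound.

At the end of line 9, the contribution of the state from which that line started has norm at most $1\le W$. Absorbing it into the last disturbance shows that the current state is reachable from zero under $K_0$ with disturbances of norm at most $2W$. Moreover, $J(K_0)\le(1+\bar P)S_0^2W^2=\nu/4$. Lemma 3 and $J_\star\ge0$ complete the proof. ∎

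## 4 Scalar Channel Analysis

Call an event *likely* if it fails with probability at most $\Gamma^{-2}\le\delta/100$. We intersect fewer than 100 such events. By Markov's inequality, $\|K\|\le\Gamma^2$ and $\|g\|\le\Gamma^2$ are likely, and all deterministic estimates below assume them.

Let $\Delta=K-K_\circ$ and $\Phi_\circ=(I-\zeta(A+BK_\circ))^{-1}$. By (1), $\Phi_\circ$ is analytic near $\mathbb D_4$ and has norm at most $2\kappa/\gamma$ there. Define

$$G=\zeta\Phi B,\qquad G_\circ=\zeta\Phi_\circ B,\qquad D=\Phi_\circ(I-\zeta F)=I-G_\circ\Delta,$$

$$\chi=\det D,\qquad N=\operatorname{adj}(D)\Phi_\circ=\chi\Phi .$$

Note that $D^{-1}=I+G\Delta$ and $\chi(0)=1$. Since $D-I$ has rank at most $d$, all but at most $2d$ singular values of $D$ equal one. Consequently,

$$|\chi|,\ \|N\|\le\Gamma^{O(d)}\quad\text{on }\mathbb D_4.\tag{7}$$

This bound holds with any gain of norm $\Gamma^{O(1)}$ in place of $K$.

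### 4.1 The Effect of a Random Gain

**Lemma 8.** *Each of the following events is likely.*

1. *At every $\zeta\in\mathbb D_3$, all singular values of $D(\zeta)$, except possibly the smallest, are at least $\Gamma^{-O(1)}$.*
2. *The area integral of $\|G\|^{1/2}$ over $\mathbb D_3$ is at most $\Gamma^{O(1)}$.*
3. *$\|G(\zeta_1)\|$ and $\|G(\zeta_2)\|$ are at most $\Gamma^{O(1)}$.*

**Proof.** Fix $\zeta\in\mathbb D_3$. The matrix $G(\zeta)$ exists almost surely, because $\chi(\zeta)$ is a polynomial in $K$ that equals one at $K_\circ$. For two gains $K,K'$, the resolvent identity reads $G-G'=G(K-K')G'$.

Suppose the gains differ only in a $j\times j$ block, with rows $\mathcal I$ and columns $\mathcal J$. Let $M,M'$ be the $(\mathcal J,\mathcal I)$ blocks of $G,G'$. When both are invertible, the identity gives

$$(K-K')_{\mathcal I,\mathcal J}=M'^{-1}-M^{-1}.$$

Given the other entries of $K$, the values of the block for which $\sigma_{\min}(M)\ge t$ therefore lie in a cube of side $2/t$. It follows that

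$$\Pr(\sigma_{\min}(M)\ge t)\le t^{-j^2}.$$

Let $\sigma_1\ge\sigma_2$ be the two largest singular values of $G$, with $\sigma_2=0$ if $d=1$. Some entry of $G$ has modulus at least $\sigma_1/\Gamma$. There are at most $\Gamma^4$ minors of order two, and their squared moduli sum to at least $\sigma_1^2\sigma_2^2$. Every block has norm at most $\sigma_1$, so some $2\times2$ block has smallest singular value at least $\sigma_2/\Gamma^2$. Union bounds with $j=1,2$ give

$$\Pr(\sigma_1\ge t)\le\Gamma^3/t,\qquad\Pr(\sigma_2\ge t)\le\Gamma^{12}/t^4.\tag{8}$$

The first bound proves part 3. It also gives $\mathbb E\|G(\zeta)\|^{1/2}\le\Gamma^{O(1)}$, so part 2 follows from Fubini's theorem and Markov's inequality.

For part 1, let $\rho=\Gamma^{O(1)}$ bound both $1+\|\Delta\|$ and the Lipschitz constant of $D$ on $\mathbb D_3$. If $\sigma_2\le t$ at a point, with $t\ge1$, then the second smallest singular value of $D$ there is at least $1/(\rho t)$. Take a net of $\mathbb D_3$ with mesh $1/(2\rho^2t)$ and $O(\rho^4t^2)$ points. By (8), $\sigma_2\le t$ on the whole net except with probability $\Gamma^{O(1)}/t^2$. Choose $t=\Gamma^{O(1)}$ large enough. The Lipschitz bound then gives the lower bound $1/(2\rho t)$ on all of $\mathbb D_3$. ∎

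The norm of $\operatorname{adj}D$ is the product of all singular values of $D$ except the smallest. Part 1 therefore gives

$$\|N\|\ge\Gamma^{-O(d)},\qquad|\chi|\ge\frac{\Gamma^{-O(d)}}{1+\|G\|}\qquad\text{on }\mathbb D_3.\tag{9}$$

Let $Z$ be the set of zeros of $\chi$ in $\mathbb D_3$. Its elements are reciprocals of eigenvalues of $F$, so $|Z|\le d_x$. Away from $Z$, the function $\|G\|^{1/2}$ is subharmonic. The sub-mean inequality on a disc of radius $\eta$, part 2 and (9) show that

$$\zeta\in\mathbb D_2,\quad\operatorname{dist}(\zeta,Z)>\eta,\quad\eta\le\gamma/8\quad\Longrightarrow\quad|\chi(\zeta)|\ge\Gamma^{-O(d)}\eta^4.\tag{10}$$

It matters that the power of $\eta$ is constant. We will take $\eta=e^{-O(L)}$, so a power proportional to the number of zeros would bring back a quadratic exponent.

### 4.2 Proof of Lemma 4

Since $\Phi=(I+G\Delta)\Phi_\circ$, part 3 of Lemma 8 bounds $\Phi(\zeta_k)$, and hence $\xi_k,p_k,q_k$. Together with (9), it also gives $|\chi(\zeta_2)|\ge1/E$.

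Fix $k$ and put $\psi=\chi\phi=q\chi+\zeta p^\top Nb$. By (7), $\psi$ is bounded by $\Gamma^{O(d)}$ on $\mathbb D_4$, and is therefore $\Gamma^{O(d)}$-Lipschitz on $\mathbb D_3$. We show that $\psi$ is not too small on $Z$.

Let $\mu\in Z$. By Lemma 8, $I-\mu F$ has a one-dimensional kernel. Choose unit vectors $v,\ell\in\mathbb C^{d_x}$ with $\mu Fv=v$ and $\mu\ell^\top F=\ell^\top$. Since $N(I-\zeta F)=(I-\zeta F)N=\chi I$, we have $N(\mu)=\beta v\ell^\top$, where $|\beta|\ge\Gamma^{-O(d)}$ by (9). Thus

$$\psi(\mu)=\beta\,(p^\top v)\,(\mu\ell^\top Bg).\tag{11}$$

Given $K$ and $\zeta_k$, both factors in parentheses are linear in $g$. We bound their coefficient vectors from below.

*The input reaches the mode.* The identity $\ell^\top=\mu\ell^\top B\Delta\Phi_\circ(\mu)$ gives $\|\mu\ell^\top B\|\ge\Gamma^{-O(1)}$.

*The cost detects the mode.* Define

$$M(\zeta)=\begin{pmatrix}G_\circ(\zeta)\\ I+K_\circ G_\circ(\zeta)\end{pmatrix},\qquad\mathcal W=\begin{pmatrix}Q&0\\0&R\end{pmatrix},\qquad \mathbf e=\begin{pmatrix}v\\Kv\end{pmatrix}.$$

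Any pair with $x=\zeta(Ax+Bu)$ satisfies $(x,u)=M(\zeta)(u-K_\circ x)$. Applying this to the mode and to the carrier gives

$$\mathbf e=M(\mu)\Delta v,\qquad(\xi_k,K\xi_k+g)=M(\zeta_k)Hg,$$

where $H=I+\Delta G(\zeta_k)$. The inverse $H^{-1}=I-\Delta G_\circ(\zeta_k)$ has norm at most $\Gamma^{O(1)}$. By the definition of $p$,

$$p^\top v=g^\top H^\top M(\zeta_k)^\top\mathcal W\mathbf e.$$

Consider the analytic function $f(\zeta)=(\Delta\bar v)^\top M(\zeta)^\top\mathcal W\mathbf e$, which does not depend on $g$ or $\zeta_k$. It is bounded by $\Gamma^{O(1)}$ on $\mathbb D_4$. Since $M$ has real coefficients, positivity of the cost gives

$$f(\bar\mu)=\bar{\mathbf e}^\top\mathcal W\mathbf e\ge\alpha_0.$$

Normalize $f$ and apply Lemma 2 with $\eta=\Gamma^{-C}$, for a large constant $C$. The excluded real points lie in $O(\gamma^{-2}\log\Gamma)$ intervals of length $2\eta$, while $\zeta_k$ is uniform on an interval of length at least $\Gamma^{-15}$. It is therefore likely that $|f(\zeta_k)|\ge e^{-O(\tau^2)}$ for all $\mu\in Z$. On this event,

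$$\|H^\top M(\zeta_k)^\top\mathcal W\mathbf e\|\ge e^{-O(\tau^2)}.$$

*The Bézout identity.* For a fixed nonzero complex vector $u$, we have $\Pr(|g^\top u|\le\eta\|u\|)\le2\eta$. Apply this to both factors in (11), for all $\mu\in Z$. It is then likely that $|\psi|\ge e^{-O(L)}$ on $Z$. By the Lipschitz bound, such an estimate persists within some distance $\eta=e^{-O(L)}$ of $Z$. Using (10) at the remaining points, we obtain

$$|\chi|+|\psi|\ge e^{-O(L)}\quad\text{on }\mathbb D_2.$$

After normalization, Lemma 1 gives real series $X,Y$, bounded by $e^{O(L)}$ inside $\mathbb D_2$, with $X\chi+Y\psi=1$. Replacing them by $X+Y(0)\psi$ and $Y-Y(0)\chi$ ensures $Y(0)=0$. Cauchy's estimates and (7) prove part 1.

*Recovering the state.* Define $\chi',N'$ using the gain $K+gp^\top$, whose closed-loop matrix is $F+bp^\top$. They satisfy (7), and the matrix determinant lemma gives $\chi'=(1+q)\chi-\psi$. Writing the recursion for $z$ with each of the two closed-loop matrices yields

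$$\chi z=N(\zeta bs+\omega),\qquad\chi'z=N'\big(\zeta b((1+q)s-y)+\omega\big).$$

Finally, $z=(X+(1+q)Y)\,\chi z-Y\,\chi'z$. Submultiplicativity proves part 2. ∎

## 5 Reset and Recovery Analysis

Throughout this section, we assume the event of Lemma 4. In particular, $\|F\|$ and $\|b\|$ are at most $\Lambda:=\Gamma^4$.

### 5.1 Proof of Lemma 5

In a fresh run, the normalized state $x_t/\Omega$ differs from the noiseless response $\tilde x_t$ from zero by at most $(t+1)\Lambda^t\Gamma^{-C_4n}$. Our runs have at most $3n+1$ rounds and normalized inputs of size $\Gamma^{O(n)}$. For large $C_4$, the normalized states and costs are therefore within $\Gamma^{-n}$ of their noiseless values. Each of the five runs multiplies $\bar x+W$ by $\Gamma^{O(n)}$. This gives the bounds on the costs and the amplitude.

The response to a unit impulse is $\iota_0=(0,1)$ and $\iota_j=(F^{j-1}b,0)$ for $j\ge1$. Thus $\|\iota_j\|\le\Lambda^j$ and $\phi_j=\langle(\xi,1),\iota_j\rangle$. By polarization, the noiseless value of $(c_t^+-c_t^-)/4$ at $t=n+j$ is $\langle(\tilde x_t,s_t),\iota_j\rangle$, where $\tilde x$ is the response to $s$ without the impulse. Hence

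$$|\hat\phi_j-\phi_j|\le\Gamma^{O(1)}\Lambda^j\,\big\|\lambda^{-t}(\tilde x_t,s_t)-(\xi,1)\big\|+\Gamma^{-n}.\tag{12}$$

*The fast carrier.* Here $\tilde x_t=\lambda_1^t\xi_1-F^t\xi_1$ and $\lambda_1\ge\Lambda^2$. The right side of (12) is at most $\Gamma^{O(1)-n}$, so

$$\|\hat\phi^{(1)}-\phi^{(1)}\|_{[2n]}\le1/2.$$

*Steering.* Truncate $\chi$ at degree $2n$. Its value at $\zeta_2$ then has modulus at least $1/E-Er^{-2n}\ge1/(2E)$. Dividing by this value gives a feasible point of (5), by part 1 of Lemma 4.

Conversely, any feasible $a$ satisfies $\|\phi^{(1)}a\|_{[2n]}\le4E^2$. By part 2 of Lemma 4, its state response $z=\zeta\Phi ba$ satisfies $\|z\|_{[2n]}\le6E^3$. Since $a(\zeta_2)=1$,

$$|\bar s_t-\lambda_2^t|=\Big|\sum_{j>t}a_j\zeta_2^{\,j-t}\Big|\le2E^2r^{-t}.$$

The response to $\bar s$ is $\tilde x=z/(1-\lambda_2\zeta)$. It satisfies both $\tilde x_{t+1}=\lambda_2\tilde x_t+z_{t+1}$ and $\tilde x_{t+1}=F\tilde x_t+b\bar s_t$. Subtracting gives

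$$\tilde x_t=\xi_2\bar s_t-\zeta_2\Phi(\zeta_2)z_{t+1}.$$

Consequently,

$$\|(\tilde x_t,\bar s_t)-\lambda_2^t(\xi_2,1)\|\le E^4r^{-t}\qquad(t<2n).\tag{13}$$

*The slow carrier.* By (12) and (13), the two estimation errors in the lemma and the deviation after line 6 are all at most

$$\Gamma^{O(1)}(m+1)\big(\Lambda^mE^4r^{-n}+r^m\Gamma^{-n}\big).$$

We have $m\log\Lambda=O(L\tau)$ and $n\log r\ge C_3L\tau/9$. The displayed quantity is therefore at most $\epsilon_0$ for large $C_3$. ∎

### 5.2 Proof of Lemma 6

We suppress the carrier index $2$ and read all identities modulo $\zeta^{m+1}$. Put $e=\hat\phi-\phi$ and $S=1-\phi U$. Then

$$\hat S=S-eU,\qquad\hat\phi\hat S=\phi S+eS-e\phi U-e^2U.\tag{14}$$

The choice $U=Y\chi$ gives $S=X\chi$. By Lemma 4, each of $U,\phi U,S,\phi S$ then has norm at most $E^2$, so (14) shows that (6) is feasible. Exchanging the roles of $\phi$ and $\hat\phi$ in (14) shows that every feasible $U$ satisfies

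$$\|U\|_{[m]},\ \|\phi U\|_{[m]},\ \|S\|_{[m]},\ \|\phi S\|_{[m]}\le4E^2.$$

For $V\in\{U,S\}$, the Bézout identity gives $Vp^\top\Phi=(XV+Y\phi V)\,\chi p^\top\Phi$. Hence $\|Vp^\top\Phi\|_{[m]}\le8E^4$.

Now consider one block, and set

$$z_t=x_t/\Omega-\lambda^t\xi,\qquad y=p^\top z+qs,\qquad\omega=z_0+\zeta w/\Omega.$$

Then $z=\Phi(\zeta bs+\omega)$. Expanding the cost around the carrier gives

$$\hat y_t-y_t=\frac{c(z_t,s_t)}{2\lambda^t}+\frac{\lambda^t(\bar c-\hat c)}2.\tag{15}$$

With the error series $\varrho=\hat y-y-es$, equation (4) becomes

$$s=-Up^\top\Phi\,\omega-U\varrho,\qquad y=Sp^\top\Phi\,\omega-\phi U\varrho.$$

Let $M_t=\|z\|_{[t]}+\|s\|_{[t]}$ and $M_{-1}=0$. The bounds above, $U(0)=0$ and part 2 of Lemma 4 imply

$$M_t\le E^6\big(\|\omega\|_{[t]}+\|\varrho\|_{[t-1]}\big)\qquad(t\le m).$$

We have $\sum_{t\le m}r^t\le E^7$, $\lambda\le r$ and $W/\Omega\le\epsilon_0$. Together with (15), these give

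$$\|\omega\|_{[m]}\le\|z_0\|+E^7\epsilon_0,\qquad\|\varrho\|_{[t-1]}\le EM_{t-1}^2+\epsilon_0M_{t-1}+E^{14}\epsilon_0.$$

Writing $\beta=E^6(\|z_0\|+E^{-55})$, we conclude that

$$M_t\le\beta+E^6(EM_{t-1}+\epsilon_0)M_{t-1}.$$

If $\|z_0\|\le E^{-14}$, then $\beta\le2E^{-8}$ and $E^6(2E\beta+\epsilon_0)\le1/2$. Induction gives $M_t\le2\beta$ for all $t\le m$. This bounds the states and inputs during the block. The deviation at its end is at most

$$\|z_m\|\le2\beta r^{-m}\le\tfrac14\big(\|z_0\|+E^{-55}\big).$$

Iterating over the $\lceil\log(1/\epsilon_0)\rceil$ blocks completes the proof. ∎

### 5.3 Proof of Lemma 7

*Reading the probes.* With no noise and no initial deviation, the normalized state and input in the last round of a probe would be

$$x=\lambda_2^{j+1}\xi_2+\theta_1F^jBe_l,\qquad u=Kx+\lambda_2^{j+1}g+(\theta_2\,e_i^\top x+\theta_3)e_1.$$

Their cost has degree at most two in each of $\theta_1,\theta_2,\theta_3$. The coefficient of $\theta_1\theta_2\theta_3$ is $2R_{11}(F^jB)_{il}$, and the coefficient of $\theta_3^2$ is $R_{11}\ge\alpha_0$.

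During a probe, perturbations are amplified by at most $\Gamma^{O(h)}\le E$. The probe therefore ends with deviation at most $E^{-14}$, obeys the stated size bound, and returns the cost above to within $E^{-54}$.

A signed average over $\theta\in\{\pm E^{-16}\}^3$ recovers the first coefficient, and a second difference in $\theta_3$ recovers the other. Both errors are at most $E^{-6}$. Dividing gives each entry of $F^jB$, for $j\le h$, to within $E^{-5}$. Put

$$\mathcal C=[B,FB,\dots,F^{h-1}B],\qquad\mathcal C^+=A\mathcal C=F\mathcal C-BK\mathcal C.$$

We obtain estimates $\hat B,\hat{\mathcal C},\hat{\mathcal C}^+$ with spectral errors at most $1/E\le\eta:=e^{-\gamma h}$.

In the rest of the proof, $\lesssim$ hides factors $(h\Gamma)^{O(1)}$ whose exponents do not depend on $C_1$.

*Representing the optimal response.* For any two gains $K',K''$, with closed-loop matrices $F',F''$,

$$(F')^tB=(F'')^tB+\sum_{j<t}(F'')^jB\,(K'-K'')(F')^{t-1-j}B.$$

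Apply this first to $(K_\sharp,K_\circ)$. It expresses $F_\sharp^tB$ through the matrices $(A+BK_\circ)^jB$, with coefficients of norm $\lesssim1$. By (1), the terms with $j\ge h$ have total norm $\lesssim\eta$. Apply the identity to $(K_\circ,K)$ for each remaining term. We obtain matrices $V_t^\sharp$ with

$$\|V_t^\sharp\|_F\lesssim1,\qquad\|F_\sharp^tB-\mathcal CV_t^\sharp\|_F\lesssim\eta\qquad(t\ge0).\tag{16}$$

*The two programs.* Let $t_1=\lceil2\bar Ph\rceil$, and let $\rho=(h\Gamma)^{O(1)}$ be sufficiently large. First minimize

$$\sum_{t<t_1}\big(\|\mathbf x_t\|_F^2+\|\mathbf u_t\|_F^2\big)$$

over matrices $\mathbf x_t,\mathbf u_t,V_t$ of Frobenius norm at most $\rho$, subject to $\mathbf x_0=\hat B$, $\mathbf x_{t_1}=0$ and, for $t<t_1$,

$$\|\mathbf x_t-\hat{\mathcal C}V_t\|_F\le\rho\eta,\qquad\|\mathbf x_{t+1}-\hat{\mathcal C}^+V_t-\hat B\mathbf u_t\|_F\le\rho\eta.$$

Then let $K_0$ minimize $\sum_{t<t_1}\|\mathbf u_t-K_0\mathbf x_t\|_F^2$ subject to $\|K_0\|\le\sqrt{\bar P}$. Solving both programs to accuracy $\eta$ is enough.

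Every feasible point of the first program satisfies $\|\mathbf x_{t+1}-A\mathbf x_t-B\mathbf u_t\|_F\lesssim\eta$. Summing (3) over times and columns shows that its objective equals

$$\operatorname{Tr}(B^\top PB)+\sum_{t<t_1}\|(I+B^\top PB)^{1/2}(\mathbf u_t-K_\sharp\mathbf x_t)\|_F^2,$$

up to an error $\lesssim\eta$. By (2) and (16), the sequence $(F_\sharp^tB,\,K_\sharp F_\sharp^tB,\,V_t^\sharp)$ is feasible after changing its first and last states by $\lesssim\eta$. The minimizer therefore satisfies

$$\sum_{t<t_1}\|\mathbf u_t-K_\sharp\mathbf x_t\|_F^2\lesssim\eta.$$

Stability of $F_\sharp$ now gives $\|\mathbf x_t-F_\sharp^tB\|_F\lesssim\sqrt\eta$.

Since $K_\sharp$ is feasible for the second program, $\Delta_0=K_0-K_\sharp$ satisfies $\|\Delta_0\mathbf x_t\|_F\lesssim\sqrt\eta$. Using (2) for $t\ge t_1$, we get

$$\sum_{t\ge0}\|\Delta_0F_\sharp^tB\|\lesssim\sqrt\eta.$$

As $\eta\le\Gamma^{-C_1}$, this sum is at most $1/2$ for large $C_1$.

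*Stability.* With $\Phi_\sharp=(I-\zeta F_\sharp)^{-1}$ and $G_\sharp=\zeta\Phi_\sharp B$,

$$(I-\zeta(A+BK_0))^{-1}=\Phi_\sharp+G_\sharp(I-\Delta_0G_\sharp)^{-1}\Delta_0\Phi_\sharp.$$

The coefficient norms of $(I-\Delta_0G_\sharp)^{-1}$ sum to at most 2, by a Neumann series. Hence

$$\sum_t\|(A+BK_0)^t\|\le2\bar P^{3/2}+16\kappa\bar P^{7/2}\le S_0.\qquad∎$$

## 6 Lower Bounds

The linear exponent in Theorem 1 is necessary even with state observations. The following is the lower bound of Chen and Hazan [7], adapted to i.i.d. noise in Appendix B.

**Proposition 1.** *Let $d$ be sufficiently large. For every learner that observes states and costs, there is a system with $\kappa=24$, $\gamma=1/2$, $Q=R=I$, $J_\star\le577$ and noise uniform on $\{\pm d_x^{-1/2}\}^{d_x}$ on which, with probability at least $1/2$, one of the first $d$ costs is at least $2^{d-3}/d_x$.*

We now relax exactness. Under *relative error $\varepsilon$*, an adversary chooses the disturbances and the reported costs $\hat c_t$ subject to

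$$\|w_t\|\le1+\varepsilon\|x_t\|,\qquad|\hat c_t-c_t|\le1+\varepsilon c_t.$$

Let $\mathcal M_d$ be the class of systems with $d_x=d_u=d$, $B=Q=R=I$ and $\|A\|\le d^3$. It satisfies (1) with $K_\circ=-A$, $\kappa=d^3$ and $\gamma=1/2$. In the exact model with $W=1$ and constant $\delta$, Theorem 1 stabilizes it at cost $e^{O(d\log^3d)}$.

**Theorem 2.** *Let $d$ be sufficiently large, and let $e^{-d^{1/4}}\le\varepsilon\le d^{-8}$. Under relative error $\varepsilon$:*

1. *For every cost-only learner, there are a system in $\mathcal M_d$ and an adversary such that, with probability at least $1/2$, some cost is at least*
$$\exp\big(\Omega(d^2/\log^3(1/\varepsilon))\big).$$
*The learner may be randomized and may use arbitrarily large gains and offsets.*
2. *On $\mathcal M_d$, a cost-only learner can keep all costs below $e^{O(d^2\log d)}$, and a learner that observes states can keep them below $e^{O(d\log d)}$.*

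The lower bound rests on the fact that a fixed gain is extremely unlikely to neutralize many directions of a random system.

**Lemma 9.** *Let $A\in\mathbb R^{d\times d}$ have i.i.d. $\mathcal N(0,d^4)$ entries, with $d$ sufficiently large. For every fixed $K$ and $1\le k\le d$, the probability that $A+K$ has $k$ singular values at most 4 is at most $e^{-k^2}$.*

**Proof.** On this event, $\|(A+K)v\|\le4\|v\|$ on a $k$-dimensional subspace. Take a basis matrix for the subspace, and choose $k$ rows $\mathcal J$ whose determinant has the largest modulus. Change the basis so that these rows form the identity. By Cramer's rule, all entries then have modulus at most one. Each column of $A+K$ indexed by $\mathcal J$ is thus within $4\sqrt d$ of the span of the columns outside $\mathcal J$.

Fix $\mathcal J$, condition on the outside columns, and choose $k$ orthonormal vectors perpendicular to them. Their $k^2$ inner products with the columns in $\mathcal J$ are independent Gaussians of variance $d^4$, and all must have modulus at most $4\sqrt d$. A union bound over $\mathcal J$ gives probability at most $d^k(4d^{-3/2})^{k^2}\le e^{-k^2}$. ∎

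**Proof of Theorem 2.** For part 1, put

$$j=\lceil\log_2(d/\varepsilon)\rceil,\qquad k=\lfloor d/(2j)\rfloor,\qquad T_0=\lfloor k^2/(4j)\rfloor-1.$$

Then $j=O(d^{1/4})$, $T_0=\Theta(d^2/\log^3(1/\varepsilon))$ and $T_0\ge2j$. Draw $A$ as in Lemma 9, so that $\|A\|\le d^3$ with probability $1-o(1)$.

We first analyze a process that ignores the adversary's constraints. Its disturbances are $w_t=2^{t-j}\eta_t$, with independent $\eta_t\sim\mathcal N(0,I/(4d))$. Its reported cost is zero if $c_t<1$, and otherwise the largest power of $1+\varepsilon$ not exceeding $\min\{c_t,2^{T_0}\}$. There are at most $2+T_0/\varepsilon\le e^{2j}$ possible reports.

Fix the learner's random seed. Over all report sequences, it can use at most $e^{2j(T_0+1)}\le e^{k^2/2}$ different gains in rounds $0,\dots,T_0$. By Lemma 9, with probability $1-o(1)$, each of the corresponding closed-loop matrices expands all vectors in some subspace of codimension less than $k$ by a factor of at least 4. Fix such an $A$. Intersecting preimages of these subspaces shows that every product of $j$ such matrices has at least $d-jk\ge d/2$ singular values that are at least $4^j$.

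We claim that, with probability $1-o(1)$,

$$\|x_t\|\ge2^{t-j}/\varepsilon\qquad\text{for all }j<t\le T_0.\tag{17}$$

Fix $t$, let $t_0=t-j-1$, and condition on the disturbances before $t_0$. There remain at most $e^{2j^2}$ possible policy sequences for rounds $t_0,\dots,t-1$. Run any one of them as a fixed sequence. The resulting state is $\Pi w_{t_0}$ plus a vector independent of $w_{t_0}$, where $\Pi$ is a product as above.

In at least $d/2$ orthogonal directions, $\Pi w_{t_0}$ has independent Gaussian coordinates with standard deviation at least $2^{t-2}/\sqrt d$. The threshold in (17) is at most $2^t/d$. The probability of falling below it is therefore at most $(4/\sqrt d)^{d/2}\le e^{-d}$. A union bound over sequences and times gives total failure probability $T_0e^{2j^2-d}=o(1)$, proving (17).

With probability $1-o(1)$, we also have $\|\eta_t\|\le1$ for all $t\le T_0$. Every disturbance is then admissible: it has norm at most one for $t\le j$, and at most $\varepsilon\|x_t\|$ afterwards, by (17). The reports are admissible until a cost exceeds $2^{T_0}$, and (17) forces this to happen by round $T_0$.

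The actual adversary follows this process while it is admissible, and uses zero noise and exact reports afterwards. Averaging over the seed and over $A$ proves part 1.

For part 2, maintain a known bound $\bar x$ on the state, and put $\Omega=d^{12}(1+\bar x)$. With zero gain, apply the offsets $\Omega e_l$, $\pm\Omega e_i$ and $0$ in three consecutive rounds. The third state is $\Omega(Ae_l\pm e_i+O(d^{-6}))$, and its reported cost is

$$\Omega^2\big(\|Ae_l\pm e_i\|^2+O(d^{-2})\big).$$

The two signs determine $A_{il}$ to within $O(d^{-2})$. Thus $2d^2$ experiments yield $\hat A$ with $\|\hat A-A\|=O(1/d)$. If states are observed, each experiment reveals a whole column, so $d$ experiments suffice. Each experiment multiplies $1+\bar x$ by $d^{O(1)}$. Afterwards, the gain $-\hat A$ ensures $\|x_{t+1}\|\le\|x_t\|/2+1$. ∎

Theorem 2 uses errors in both the dynamics and the reports. We leave open whether inexact reports alone force a quadratic exponent, and whether Theorem 1 holds without offsets.

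## A The Minimum Modulus Estimate

**Proof of Lemma 2.** Rescale $\mathbb D_4$ to the unit disc. The image of $\mathbb D_3$ lies in $|\zeta|\le1-\theta$, where $\theta=\gamma/10$. Factor

$$f=f_0\prod_a\beta_a,\qquad\beta_a(\zeta)=\frac{\zeta-a}{1-\bar a\zeta},$$

over the zeros in the open disc, with multiplicity. The function $f_0$ has no zeros there, and $|f_0|\le1$. For $|\zeta|\le1-\theta$, Harnack's inequality gives $\log(1/|f_0(\zeta)|)\le4M/\theta^2$.

Next,

$$1-|\beta_a(\zeta)|^2=(1-|a|^2)\,\frac{1-|\zeta|^2}{|1-\bar a\zeta|^2},$$

and the fraction lies in $[\theta/2,2/\theta]$. Therefore

$$1-|\beta_a(\zeta)|^2\le4\theta^{-2}\log|\beta_a(\zeta_0)|^{-2}.\tag{18}$$

The right sides sum to at most $8M/\theta^2$. Taking $\zeta=a$ for each zero in the image of $\mathbb D_3$ proves the bound on their number.

At a point $\zeta$ as in the lemma, $|\beta_a(\zeta)|\ge\eta/3$ for every zero $a$. Apply the inequality $\log(1/x)\le(1-x)(1+\log(1/x))$, valid on $(0,1]$, with $x=|\beta_a(\zeta)|^2$. Summing over $a$ and using (18) completes the proof. ∎

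## B The Lower Bound with State Observations

**Proof of Proposition 1.** Let $A$ and $B$ vanish outside their leading $d\times d$ blocks. Take the block of $B$ to be the identity, and let the block $A_0$ of $A$ have i.i.d. $\mathcal N(0,64/d)$ entries. With probability $1-o(1)$, $\|A_0\|\le24$. The gain that cancels $A_0$ then verifies (1) and $J_\star\le577$.

Let $y_t$ consist of the first $d$ coordinates of $x_t$, and let $h_t$ be its component orthogonal to $y_1,\dots,y_{t-1}$. Distinct values of the first $d$ noise coordinates are at least $2/\sqrt{d_x}$ apart. Hence $\|h_1\|\ge1/\sqrt{d_x}$ with probability at least $1-2^{-d}$.

Condition on all disturbances and on the learner's seed. By time $t$, the learner has information about $A_0$ only through $A_0y_1,\dots,A_0y_{t-1}$. Given these vectors, $A_0h_t$ has law $\mathcal N(0,64\|h_t\|^2I/d)$, and $y_{t+1}-A_0h_t$ is determined.

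For $t\le d/2$, the orthogonal complement of $y_1,\dots,y_t$ has dimension at least $d/2$. Shifting a centered Gaussian cannot increase the probability of a centered ball, so

$$\Pr\big(\|h_{t+1}\|<2\|h_t\|\big)\le\Pr\big(\chi^2_{\lceil d/2\rceil}<d/16\big)=e^{-\Omega(d)}.$$

With probability $1-o(1)$, the cost at $t=\lfloor d/2\rfloor$ is therefore at least $4^{t-1}/d_x\ge2^{d-3}/d_x$. Averaging over $A_0$ gives a fixed system with the claimed property. ∎
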